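# Weak Learning of DNF Under the Uniform Distribution Makes Noisy Sparse Parity Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that DNF formulae of polynomial size, or just decision trees, are weakly learnable in polynomial time from noiseless uniform random examples. We show that parities of $k$ variables with any constant noise rate $\eta<1/2$ are then learnable in time $F(k,\eta)\,n^C$, where $C$ depends on neither $k$ nor $\eta$. Under the same hypothesis, DNF formulae of width $k$ are learnable to error $\epsilon$ in time $F(k)(n/\epsilon)^C$. For trees of bounded total influence we obtain an equivalence: weak learning without noise, agnostic learning, and learning noisy sparse parities are fixed-parameter tractable together or not at all.

## 1 Introduction

Boneh, Lipton and Szemerédi [BL93, BLS] asked when a weak learner for the uniform distribution can be amplified. Their method applies to classes closed under the XOR of many copies of a function. DNF, the first class on their list, has no such closure. We prove an amplification theorem for DNF by a different route, showing that a weak learner for noiseless examples can be used to solve a problem with noise. The noisy problem is the following.

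**Definition 1** *Let $r\ge2$ and let $0<\rho<1$ be rational. Let $\pi$ be the distribution on $\{0,1\}^r$ proportional to $1+\rho(-1)^{y_1+\cdots+y_r}$. In the* $(r,\rho)$-detection problem *an algorithm receives independent random arrays with $r$ rows of $n$ bits. There are two cases. In the first, the arrays are uniform. In the second, each row has one unknown position, the same in all arrays; the bits at these positions follow $\pi$, and all other bits are uniform and independent. The algorithm must decide which case holds with error at most $1/3$.*

Learners receive random examples only, and these are uniform unless we say otherwise. A *weak learner* with advantage $\gamma$ outputs, with probability at least $1/2$, a circuit that agrees with the target on a $\frac12+\gamma$ fraction of the inputs. An *agnostic learner* receives uniform inputs with arbitrary labels. With probability at least $2/3$ its error must be within $\epsilon$ of the best error in the class. The *total influence* of $f$ is $\sum_i\Pr[f(x)\ne f(x\oplus e_i)]$.

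**Theorem 2 (Noise Removal Theorem)** *For every integer $c\ge1$ there is a $C$ such that the following holds for all $r$ and $\rho$, with a $k$ computable from $c,r,\rho$. Suppose that decision trees on $n$ variables with at most $n$ leaves and total influence at most $k$ are weakly learnable in time $O(n^c)$ with advantage $\Omega(n^{-c})$. Then $(r,\rho)$-detection can be solved in time $O(n^C)$.*

The implied constant depends on $r$ and $\rho$, but the exponent does not. The algorithm and its implied constant are obtained effectively from the learner. In the two theorems below, $F$ denotes a computable function and $C$ a constant independent of all the parameters. Both may differ between statements.

**Theorem 3** *The following are equivalent.*

*(a) Decision trees with at most $n$ leaves and total influence at most $k$ are weakly learnable with time and inverse advantage at most $F(k)n^C$.*

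*(b) Parities of $k$ variables, with labels flipped independently at rate $\eta<1/2$, are learnable in time $F(k,\eta)n^C$.*

*(c) The class of all boolean functions of total influence at most $k$, which contains the $k$-juntas, is agnostically learnable in time $F(k,\epsilon)n^C$.*

A distribution on $\{0,1\}^n$ is *$\Lambda$-smooth* if no point has probability above $\Lambda2^{-n}$.

**Theorem 4** *Suppose that DNF formulae with $n$ terms are weakly learnable under the uniform distribution, in polynomial time and with inverse polynomial advantage. Then (a), (b) and (c) hold. Moreover, DNF formulae of width $k$, with any number of terms, are learnable to error $\epsilon$ under every $\Lambda$-smooth distribution in time $F(k)(n\Lambda/\epsilon)^C$. The hypothesis produced is a DNF of width $k$.*

All known algorithms for parities of $k$ variables with constant noise take time $n^{\Omega(k)}$ [GRV11, Val15], and this is conjectured to be necessary (see, for example, [GLW20]). Our results rule out polynomial time weak learning of DNF and of decision trees under a much weaker assumption. It suffices that for one noise rate, say $\eta=0.499$, the best exponent of $n$ is unbounded as $k$ grows.

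Theorem 4 does not give a polynomial time strong learner for DNF of unbounded width. The function $F$ grows very fast, and we leave that case open.

Boosting [Sch90] calls the weak learner on distributions other than the uniform one. Prairie and Tan [PT26] reduce the number of copies needed in [BL93] to a logarithmic number for constant error, which is still too many for DNF. The boosters of [KK09, Fel10] keep the distribution fixed, but they assume that the weak learner is already agnostic.

Feldman, Gopalan, Khot and Ponnuswami [FGKP09] reduced the learning of juntas and DNF to noisy sparse parity. Beretta [Ber25] relates that problem to junta distributions. Theorem 2 is a reduction in the direction opposite to [FGKP09].

Under the uniform distribution, hardness was known for $AC^0$ from factoring [Kha93], and for depth three from local pseudorandom generators [DV21]. The hardness results for DNF in [DV21], and for juntas and trees in [ABW10, Var26], use non-uniform distributions. To our knowledge, hardness for DNF and trees under the uniform distribution has rested on assumptions made directly about noiseless functions in these classes, as in [BFKL93]. Noise has been removed from parity problems before, to obtain pseudorandom functions in the much larger class $NC^1$ [DJK25, DJK26].

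Our proof uses the hybrid argument [Yao82] throughout. It also recycles entropy in the spirit of the generator of [AIK08], and it uses the tribes function of [BoL85].

Section 2 proves the main lemma, which builds new hard distributions from $\pi$. Section 3 proves the Noise Removal Theorem. Theorems 3 and 4 are derived in section 4.

## 2 The Main Lemma

Fix $r$, $\rho$ and an integer $B\ge1$, and put $\tau=n^{-B/2}$. In sections 2 and 3 a *constant* is a number computable from $r,\rho,B$, and $n$ exceeds a suitable constant. We write $\mathrm{poly}(n)$ for $O(n^a)$ with an **absolute** exponent $a$, one that is independent of $r$, $\rho$ and $B$. We write $\log$ for the logarithm to base 2.

A *weight* on $\Omega=\{0,1\}^K$ is a nonnegative function with positive mean. Means are taken under the uniform distribution, and always $K\le n$. A *sample* of a weight $u$ is a point drawn with probability proportional to $u$. We identify a distribution with any weight proportional to it. A *shift* of $u$ is a weight $y\mapsto u(y\oplus a)$. A *combination* is a linear combination with nonnegative coefficients. We write $(u\otimes v)(y,y')=u(y)v(y')$.

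All our weights can be evaluated and sampled, and their means computed, in time $\mathrm{poly}(n)$. Up to scaling, each is either a table of at most $n$ rationals, or a function bounded by 1 with mean at least a positive constant, to which rejection sampling applies. We ignore the exponentially small errors caused by sampling with fair coins.

Let $\mathcal U$ be a family of weights on $\Omega$. Consider arrays with $K$ rows, each of length between $n$ and $O(n)$, and choose a uniformly random secret position in each row. Given a query $u\in\mathcal U$, the *real oracle* returns an array with a fresh sample of $u$ at the secret positions and fresh uniform bits elsewhere. The positions are the same for all queries. The *null oracle* returns uniform arrays. A *test* for $\mathcal U$ is a randomized oracle algorithm. Its *advantage* is the absolute difference between its acceptance probabilities with the two oracles.

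**Definition 5** *A family $\mathcal U$ has* cost *$R\ge1$ if, for some choice of row lengths, every test $T$ for $\mathcal U$ making at most $q\ge1$ queries yields an explicit list of at most $R$ tests for $\{\pi\}$, with rows of length $n$, such that:*

1. *each test on the list runs $T$ once and spends time at most $qR$ outside $T$;*
2. *their advantages sum to at least the advantage of $T$ minus $qR\tau$.*

*The family is* hidden *if it has cost $\mathrm{poly}(n)$.*

The families $\{\pi\}$ and $\{1\}$ are trivially hidden.

**Lemma 6**

1. *If $\mathcal U$ is hidden, so is any family of explicit combinations of $\mathrm{poly}(n)$ shifts of members of $\mathcal U\cup\{1\}$.*
2. *If $\mathcal U$ is hidden, so is any family whose members are within statistical distance $O(\tau)$ of specified members of $\mathcal U$.*
3. *Let $\mathcal U_1,\dots,\mathcal U_J$ be families on $\Omega_1,\dots,\Omega_J$ with a common cost $\mathrm{poly}(n)$. Let $\mathcal V$ be a family on $\Omega_1\times\cdots\times\Omega_J$. Suppose that under each member of $\mathcal V$, the distribution of $y_j$ given $y_1,\dots,y_{j-1}$ is a member of $\mathcal U_j$ that can be found in time $\mathrm{poly}(n)$. Then $\mathcal V$ is hidden.*

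**Proof** For part 1, choose a term of the combination with probability proportional to its mean. Query the oracle for the corresponding member, or take a uniform array if that member is 1. To shift by $a$, complement every row $i$ with $a_i=1$. This turns real oracles into real oracles and null oracles into null oracles.

For part 2, substituting one query for the other changes the acceptance probability by $O(q\tau)$.

For part 3, let hybrid $j$ sample the first $j$ blocks correctly and the others uniformly. Consider the following test for $\mathcal U_j$. It chooses the secret positions of the earlier blocks itself. On each query it samples $y_1,\dots,y_{j-1}$, asks its own oracle for the conditional distribution of $y_j$, and fills the later rows uniformly. It produces hybrid $j$ with the real oracle and hybrid $j-1$ with the null oracle. Apply Definition 5 to these $J\le n$ tests. □

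A *channel* is a randomized map computable in time $\mathrm{poly}(n)$. Let $\mu$ be a weight on $\{0,1\}^\ell$, and let $\Gamma_1,\dots,\Gamma_\ell$ be channels from $\{0,1\}^d$ to $\Omega$. Draw $d$ independent samples of $\mu$, and let $\sigma_i\in\{0,1\}^d$ consist of their $i$-th bits. We call the distribution of
$$(\Gamma_1(\sigma_1),\dots,\Gamma_\ell(\sigma_\ell))$$
an *encoding of $\mu$ by $\mathcal U$* if each $\Gamma_i$ maps the uniform distribution to a specified member $u_i$ of $\mathcal U$.

**Lemma 7 (Main Lemma)** *Let $\ell$ and $d$ be constants. If $\{\mu\}$ has cost $R$ and $\mathcal U$ is hidden, then any family of encodings of $\mu$ by $\mathcal U$ has cost $dR+\mathrm{poly}(n)$.*

Since $R$ is multiplied only by a constant, the lemma can be iterated on $\mu$ any constant number of times without increasing the exponent of $n$.

**Proof** Let $N_i$ be the row lengths for $\mu$ and $N'_h$ those for $\mathcal U$. The new arrays have rows $(i,h)$ of length $N_i+N'_h-1$. For each such row choose a uniformly random injection of $\{1,\dots,N_i\}$ into its positions. *Slot* $(i,j)$ consists of the images of $j$ in the rows $(i,1),\dots,(i,K)$, so it holds one point of $\Omega$. Bits outside the slots are always uniform. Choose $s_i\in\{1,\dots,N_i\}$ uniformly. Consider four ways of answering a query $v$.

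- $H_0$: the slots $(i,s_i)$ jointly hold a sample of $v$, and the other slots are uniform.
- $H_1$: as in $H_0$, except that each other slot $(i,j)$ holds an independent sample of $u_i$.
- $H_2$: every slot $(i,j)$ holds an independent sample of $u_i$.
- $H_3$: all slots are uniform.

Then $H_0$ is the real oracle and $H_3$ is the null oracle.

Given an oracle for $\mu$, request $d$ arrays, apply $\Gamma_i$ to the $d$ bits found at position $j$ of row $i$, and write the result into slot $(i,j)$. This produces $H_1$ from the real oracle and $H_2$ from the null oracle. So the gap between $H_1$ and $H_2$ is the advantage of a single test for $\{\mu\}$ with $dq$ queries.

Pass from $H_0$ to $H_1$, and from $H_2$ to $H_3$, one slot at a time. There are $O(n)$ steps. Consider the step that changes slot $(i,j)$, and condition on the $s_{i'}$ and on the positions of all other slots. In row $(i,h)$ exactly $N'_h$ positions remain, and slot $(i,j)$ occupies a uniformly random one of them, independently for each $h$. A test for $\mathcal U$ can therefore generate everything else itself, and fill these remaining positions with its oracle's answer to the query $u_i$. Its advantage is the gap at this step.

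Applying Definition 5 to the one test for $\{\mu\}$ and the $O(n)$ tests for $\mathcal U$ gives the stated cost. □

We use the Main Lemma in two ways. The first introduces a strong correlation among $r$ blocks.

**Lemma 8** *Let $\mathcal U$ be hidden and let $d\ge1$ be a constant. Consider explicit weights of the form*
$$u_1\otimes\cdots\otimes u_r+\big((1+\rho)^d-1\big)\,h_1\otimes\cdots\otimes h_r,$$
*where $u_i\in\mathcal U$, $\mathbb E h_i=0$ and $-u_i/(2^d-1)\le h_i\le u_i$. Any family of such weights is hidden. In particular it may contain all products $u_1\otimes\cdots\otimes u_r$.*

**Proof** Write $\chi_S(\sigma)=(-1)^{\sum_{j\in S}\sigma_j}$, and put
$$A(\sigma)=\sum_{S\neq\emptyset}\chi_S(\sigma)=2^d1_{\sigma=0}-1 .$$
Let $\Gamma_i(\sigma)$ be a sample of $u_i+A(\sigma)h_i$. This function is nonnegative and has mean $\mathbb Eu_i$, and its average over $\sigma$ is $u_i$. The resulting encoding of $\pi$ has weight $\mathbb E\bigotimes_i(u_i+A(\sigma_i)h_i)$, where the expectation is over the $d$ samples of $\pi$.

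Any $r-1$ of the strings $\sigma_i$ are uniform and independent, so the mixed terms vanish. Also, $\mathbb E\prod_i\chi_{S_i}(\sigma_i)$ is $\rho^{|S|}$ if all the $S_i$ equal $S$, and is 0 otherwise. Hence $\mathbb E\prod_iA(\sigma_i)=(1+\rho)^d-1$. Now apply Lemma 7. □

The second use produces a hidden distribution that is concentrated on very few points.

**Lemma 9** *For every integer constant $Q\ge1$ there is a constant $\ell(Q)$ with the following property. Whenever $\ell(Q)\le\ell\le\log n$, there are a weight $\mu$ of mean 1 on $\{0,1\}^\ell$ and a set $S\subseteq\{0,1\}^\ell$ such that*
$$|S|\le2^{\ell/Q},\qquad \mu(y)\le2^{-Q\ell}\ \text{ for all }y\notin S,$$
*and $\{\mu\}$ is hidden, with a cost bound independent of $\ell$.*

**Proof** Put $\beta=1/(2Q(Q+1))$. For a probability distribution $p$ let $\Sigma(p)=\sum_yp(y)^\beta$. Choose a rational $0<\lambda<1$ with $\log(1+4\lambda^\beta)\le1/(8Q)$.

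Let $\nu=\pi^{\otimes m}$, a distribution on $K=rm$ bits, and let $d=K-1$. Let $G$ be the set of points where at least $(\frac12+\frac\rho4)m$ of the $m$ parities are even. By the law of large numbers there is a constant $m$ for which $\nu(G)\ge1-\lambda/2$ and $|G|\le\lambda2^d/2$. Then
$$\sum_{y\in G}\left\lfloor\frac{2^d\nu(y)}{1-\lambda}\right\rfloor\ \ge\ 2^d\left(1+\frac\lambda2\right)-|G|\ \ge\ 2^d .$$
It follows that $\nu=(1-\lambda)\nu'+\lambda\nu''$ for distributions $\nu'$ and $\nu''$, where all probabilities of $\nu'$ are multiples of $2^{-d}$. Thus $\nu'$ is a deterministic image of $d$ uniform bits.

By the alias method [Wal77], a distribution on $M$ points is an equal mixture of $M$ distributions with at most two atoms each. So $\nu''$ is an equal mixture of $2^d$ distributions with at most four atoms each. Together these give a channel $\Gamma$ from $d$ bits to $K$ bits that maps the uniform distribution to $\nu$ and satisfies
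$$\Sigma(\Gamma(\sigma))\le1+4\lambda^\beta\quad\text{for every }\sigma .$$

Let $p_0$ be one uniform bit. Let $p_{j+1}$ be the encoding of $p_j$ by $\{\nu\}$ in which every channel is $\Gamma$. Then $p_j$ has $K^j$ bits. Since $x^\beta$ is subadditive,
$$\Sigma(p_{j+1})\le\Sigma(p_j)^d\,(1+4\lambda^\beta)^{K^j}.$$
The rates $h_j=K^{-j}\log\Sigma(p_j)$ therefore satisfy
$$h_{j+1}\le\Big(1-\frac1K\Big)h_j+\frac1{8QK},$$
so $h_j\le1/(4Q)$ for some constant $j$. The family $\{\nu\}$ is hidden by Lemma 6. By Lemma 7 the costs satisfy $R_{j+1}\le dR_j+\mathrm{poly}(n)$, so $\{p_j\}$ is hidden.

Put $\ell(Q)=4QK^j$. Let $p$ be the product of $\lfloor\ell/K^j\rfloor$ copies of $p_j$, padded to length $\ell$ with uniform bits. It is hidden by Lemma 6, and
$$\log\Sigma(p)\le\frac{\ell}{4Q}+K^j\le\frac{\ell}{2Q}.$$
Take $\mu=2^\ell p$ and $S=\{y:p(y)>2^{-(Q+1)\ell}\}$. Then $|S|\le\Sigma(p)2^{\beta(Q+1)\ell}\le2^{\ell/Q}$. □

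## 3 Proof of the Noise Removal Theorem

We want a balanced function $f$, close to a small decision tree, such that $\{1_{f=0},1_{f=1}\}$ is hidden. Noiseless uniform examples of such an $f$ look like examples with random labels. Lemma 10 provides hidden weights that have the right supports but are flat only up to a constant factor. Lemma 11 makes them exactly flat.

**Lemma 10** *There is a constant $\delta>0$ such that for every integer constant $t\ge1$ there are a balanced boolean function $z$ on $O(\log^2n)$ bits and weights $w_0,w_1$ with the following properties.*

1. *$\delta1_{z=b}\le w_b\le1_{z=b}$ for $b=0,1$.*
2. *The family $\{w_0,\ w_1,\ 1-w_0-w_1\}$ is hidden.*
3. *Every boolean function of $t$ copies of $z$ on disjoint inputs agrees, except with probability $O(\tau)$, with a decision tree that has $O(\sqrt n)$ leaves and total influence at most $2t+1$.*

It is essential that $\delta$ does not depend on $t$.

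**Proof** Set
$$Q=16B,\qquad\ell_1=\max(\ell(Q),2Q),\qquad\ell_i=Q^{i-1}\ell_1,\qquad\delta=2^{-\ell_1}/8,$$
$$Q'=8tQB,\qquad D=\lceil B\log n\rceil .$$
Let $I$ be the least index with $Q'\ell_I\ge D$. Then $L=\ell_1+\cdots+\ell_I\le2\ell_I\le D/(4tB)$. Take $\mu_i$ and $S_i$ on $\ell_i$ bits from Lemma 9, with parameter $Q$ for $i<I$ and parameter $Q'$ for $i=I$.

Write $(\psi*\mu)(y)=\mathbb E_a\,\psi(a)\mu(y\oplus a)$. For $\psi\ge0$ this is a combination of shifts of $\mu$. Let $\psi_i$ be the indicator of the complement of $S_i\oplus S_i$, scaled to have mean 1, and let $g_i=\psi_i*\mu_i$. Since $|S_i\oplus S_i|\le2^{\ell_i/2}$,
$$g_i\le\max\psi_i,\qquad\prod_i\max\psi_i\le2,\qquad g_i(y)\le2^{-Q\ell_i}\ \text{ for }y\in S_i.\tag{1}$$
The last bound holds because $y\in S_i$ and $\psi_i(a)>0$ imply $y\oplus a\notin S_i$.

*The process.* The input consists of one bit followed by $D+1$ *stages*. Each stage has its own blocks $y_1,\dots,y_I$ of lengths $\ell_1,\dots,\ell_I$. The process maintains two numbers $x_0,x_1$ and a *leader* $b\in\{0,1\}$. Initially $x_0=x_1=\delta$, and the leader is the first input bit. Within a stage the blocks are read in order, and block $y_i$ causes the update
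$$x_b\leftarrow\delta+(x_b-\delta)\,g_i(y_i),\qquad x_{1-b}\leftarrow x_{1-b}\,\mu_i(y_i).$$

If $y_i\in S_i$ we have a *hit*. The stage then ends, and the bits read in it form a *record*. The leader changes if $x_{1-b}>x_b$. If the total length of the records now exceeds $D$, the process *aborts*. Otherwise it begins the next stage. If all $I$ blocks of a stage are read without a hit, the process *halts*.

Let $z$ be the final leader, and let $v_0,v_1$ be the final values of $x_0,x_1$. Flipping the first bit exchanges the roles of 0 and 1, so $z$ is balanced.

*An invariant.* Initially, and after each hit has been processed,
$$\delta\le x_b\le\tfrac14,\qquad x_{1-b}\le2\delta.\tag{2}$$
To see this, assume (2) at the start of a stage. Just before block $i$ is read we have
$$0\le(x_b-\delta)\max\psi_i\le\tfrac12,\qquad x_{1-b}\le2^{-\ell_i}/4.\tag{3}$$
The first bound follows from (1). The second is (2) when $i=1$. When $i>1$ it holds because each earlier block $j$ multiplied $x_{1-b}$ by at most $2^{-Q\ell_j}=2^{-\ell_{j+1}}$.

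Suppose block $i$ is a hit. By (1), the value of the old leader ends in $[\delta,2\delta]$. The other value ends at most $1/4$, since $\mu_i\le2^{\ell_i}$. Choosing the larger one as leader restores (2).

*Properties 1 and 2.* As functions of $y_i$, the updated values are $\phi_b*\mu_i$ and $\phi_{1-b}*\mu_i$, where
$$\phi_b=\delta+(x_b-\delta)\psi_i,\qquad\phi_{1-b}=x_{1-b}2^{\ell_i}1_{\{0\}}.$$
These have means $x_b$ and $x_{1-b}$, and $1-\phi_0-\phi_1\ge0$ by (3). Hence $x_0$, $x_1$ and $1-x_0-x_1$ are nonnegative martingales under uniform input, and $\mathbb Ev_0=\mathbb Ev_1=\delta$.

It follows that under each of the weights $v_0$, $v_1$ and $1-v_0-v_1$, the distribution of a block given the earlier blocks is a combination of shifts of the corresponding $\mu_i$. The first bit and the unread blocks are conditionally uniform. By parts 1 and 3 of Lemma 6, these three weights form a hidden family.

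Put $w_b=v_b1_{z=b}$. The leader's value always lies in $[\delta,1]$, which gives property 1. The other value is at most $2\delta2^{-Q'\ell_I}\le2\delta\tau$ at a halt, and at most $2\delta$ at an abort. We show below that an abort has probability at most $2\tau$. So $\mathbb E(v_b-w_b)\le6\delta\tau$, and property 2 follows from part 2 of Lemma 6.

*Property 3.* Let $\alpha=4/Q=1/(4B)$. A record that ends at block $i$ has length at least $\ell_i$. The number of such records is at most
$$2^{\ell_1+\cdots+\ell_{i-1}}|S_i|\le2^{3\ell_i/Q}.$$
So the sum of $2^{-\alpha\cdot\text{length}}$ over all records is at most $\sum_i2^{-\ell_i/Q}\le\frac12$. The same sum over finite sequences of records is at most 2, and over $t$-tuples of sequences it is at most $2^t$.

This has two consequences. First, at most $2^{t+\alpha D}$ tuples have total length at most $D$. Second, $t$ independent runs produce a given tuple with probability at most $2^{-\text{length}}$, so their total record length exceeds $D$ with probability at most $2^{t-(1-\alpha)D}\le2^t\tau$. The same calculation for a single run bounds the abort probability by $2\tau$.

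The tree simulates the $t$ runs in turn, and outputs 0 as soon as their total record length exceeds $D$. It errs with probability at most $2^t\tau$. A leaf is specified by a tuple of total length at most $D$, together with the first bit and at most $L$ further bits of each run. So the number of leaves is at most
$$2^{t+\alpha D}\,2^{t(L+2)}=O(\sqrt n).$$
In particular a single run has $O(\sqrt n)$ possible transcripts, so the means of $w_0$ and $w_1$ can be computed exactly.

Finally, stage $j$ is reached with probability at most $2^{1-j}$. Flipping a bit in block $i$ of that stage can change $z$ only if the stage is reached and, before or after the flip, one of its blocks $i'\ge i$ lies in $S_{i'}$. This has probability at most $2^{1-j}\cdot4\cdot2^{-\ell_i/2}$. So $z$ has total influence at most
$$1+8\sum_i\ell_i2^{-\ell_i/2}\le2,$$
and a function of $t$ copies has total influence at most $2t$. Passing to the tree adds at most $O(\tau\log^2n)\le1$. □

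The next lemma uses the following identity. For functions $f_1,\dots,f_j$ and a number $\kappa$,
$$1\pm\kappa^jf_1\otimes\cdots\otimes f_j\ \text{ is the average of }\ \bigotimes_i(1+\varepsilon_i\kappa f_i)\ \text{ over all signs with }\prod_i\varepsilon_i=\pm1.\tag{4}$$

**Lemma 11** *Let $0<\delta\le\frac12$ be a constant. Let $z$ be a boolean function on $\Omega$, and let $w$ satisfy $\delta z\le w\le z$ and $\mathbb Ew\ge\delta$. Let $\mathcal U$ be a hidden family of constant size that contains $w$, $1-w$ and $1\pm\delta z$. Then there is an $m$, depending only on $\delta,r,\rho$, such that the OR of $m$ copies of $z$ and all products of $m$ members of $\mathcal U$ together form a hidden family on $\Omega^m$.*

**Proof** Put $\kappa=\delta/4$, and choose $d$ with $\delta((1+\rho)^d-1)\ge2r$. Choose $M$ so large that $p=(1-\delta)^M$ satisfies
$$2p\le2^{-d},\qquad r2^r\cdot2p\,\kappa^{1-r}\le\frac1{2r}.\tag{5}$$
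We take $m=rM$. On $\Omega^M$ define
$$a=(1-z)^{\otimes M},\qquad a'=(1-w)^{\otimes M},\qquad s=1-a',\qquad e=a'-a.$$
Then $0\le a\le a'\le1$ and $\mathbb Ea'\le p$. Also $\delta e\le s$. Indeed, if some copy of $z$ equals 1 then $s\ge\delta$, and otherwise $e=0$.

We first construct a hidden family $\mathcal U'$ on $\Omega^M$. By Lemma 6 we may include 1 and all products of members of $\mathcal U$. We may also include $1\pm2\kappa a$. Under either of these weights, a block given the earlier blocks has weight $1+\theta(1-z)$ with $|\theta|\le\delta/2$, and this is a combination of $1\pm\delta z$.

Next we add combinations. The function $a'$ is a product of copies of $1-w$, and $s$ is a sum of products of $w$ and $1-w$. Moreover $1\pm\kappa e$ is the average of $1\pm2\kappa a'$ and $1\mp2\kappa a$. So we may assume that $\mathcal U'$ contains
$$a',\qquad s,\qquad\text{and}\qquad1\pm\kappa f\ \text{ for every }f\in\{a,a',e,s\}.$$

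The OR of $m$ copies of $z$ is $1-a^{\otimes r}$. It suffices to write it as a combination of weights of the form in Lemma 8, for the family $\mathcal U'$ and our choice of $d$.

For $f\in\{a,a',e\}$ let $f^\circ=f-(\mathbb Ef/\mathbb Es)\,s$. The coefficient $\mathbb Ef/\mathbb Es$ lies in $[0,2p]$, so
$$\mathbb Ef^\circ=0,\qquad-2ps\le f^\circ\le f.$$
On $(\Omega^M)^r$, let $s_j$ and $a'_j$ denote $s$ and $a'$ applied to the $j$-th factor. Let
$$P_j=a^{\otimes(j-1)}\otimes e\otimes a'^{\otimes(r-j)},$$
and let $P_j^\circ$ be the same product with each factor $f$ replaced by $f^\circ$. Since $\sum_jP_j=a'^{\otimes r}-a^{\otimes r}$,
$$1-a^{\otimes r}=\Big[1-a'^{\otimes r}-\frac1r\sum_js_j\Big]+\sum_j\Big[\frac{s_j}{2r}+P_j^\circ\Big]+\Big[\frac1{2r}\sum_js_j+\sum_j(P_j-P_j^\circ)\Big].$$
We treat the three brackets in turn.

Expanding $1=\prod_j(s_j+a'_j)$ shows that the first bracket equals
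$$\sum_{\emptyset\ne J\subseteq\{1,\dots,r\}}\Big(1-\frac{|J|}r\Big)\prod_{j\in J}s_j\prod_{j\notin J}a'_j.$$
This is a combination of products of members of $\mathcal U'$.

For the second bracket, use Lemma 8 with $u_j=s$ and $h_j=\delta e^\circ$. For $i\ne j$ take $u_i=1$, and let $h_i$ be the $i$-th factor of $P_j^\circ$. The conditions on the $h_i$ follow from $\delta e\le s$ and (5). We obtain the weight
$$s_j+\delta\big((1+\rho)^d-1\big)P_j^\circ .$$
By the choice of $d$, the function $s_j+2rP_j^\circ$ is a convex combination of this weight and the product weight $s_j$.

For the third bracket, expand each $P_j^\circ$. This writes $\sum_j(P_j-P_j^\circ)$ as a sum of fewer than $r2^r$ terms $\gamma s_iH$. In each term $|\gamma|\le2p$, and $H$ is a product of functions from $\{a,a',e,s\}$ on the $r-1$ factors other than $i$. By (4),
$$|\gamma|\kappa^{1-r}s_i+\gamma s_iH=|\gamma|\kappa^{1-r}\,s_i\,(1\pm\kappa^{r-1}H)$$
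is a combination of products of members of $\mathcal U'$. By (5), the coefficients $|\gamma|\kappa^{1-r}$ sum to at most $1/(2r)$. So the term $\frac1{2r}\sum_js_j$ supplies all the multiples of $s_i$ that are needed, and what remains of it is a combination of the $s_j$. □

**Proof of Theorem 2** Take $\delta,z,w_0,w_1$ from Lemma 10. The constants $t$ and $B$ are fixed below. We build the target function in four steps.

1. Let $Z$ be the XOR of $r$ copies of $z$. Let $W_b$ be the sum of $w_{b_1}\otimes\cdots\otimes w_{b_r}$ over all $b_1\oplus\cdots\oplus b_r=b$. Then $Z$ is balanced and $\delta^r1_{Z=b}\le W_b\le1_{Z=b}$. Both $W_b$ and $1-W_b$ are sums of products of $w_0$, $w_1$ and $1-w_0-w_1$. Lemma 8 with $d=1$, $u_i=1$ and $h_i=\pm(-1)^z$ also gives the weights $1\pm\rho(-1)^Z$. Put $\delta_1=\min(\rho,\delta^r/2)$. Taking combinations, the family
$$\{W_b,\ \ 1-W_b,\ \ 1\pm\delta_11_{Z=b}\ :\ b=0,1\}$$
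is hidden.

2. Apply Lemma 11 to $Z$, $W_1$, $\delta_1$ and this family, obtaining $m$. Let $Y=(1-Z)^{\otimes m}$ and $w=W_0^{\otimes m}$. The resulting hidden family contains $1-Y$ and all the products. By (4), it follows that
$$\{1-Y,\ \ w,\ \ 1-w,\ \ 1\pm\delta_1^mY\}$$
is hidden. Furthermore $\delta_1^mY\le w\le Y$ and $\mathbb Ew\ge\delta_1^m$.

3. Apply Lemma 11 to $Y$, $w$, $\delta_1^m$ and the family of step 2, obtaining $m'$. Let $\Phi$ be the OR of $m'$ copies of $Y$. Its complement is the product $(1-Y)^{\otimes m'}$. So $\{\Phi,1-\Phi\}$ is hidden.

4. The number $\theta=\mathbb E(-1)^\Phi$ depends only on $m$ and $m'$, and $|\theta|<1$. Choose $m''$ with $|\theta|^{m''}\le\rho$. Let $f$ be the XOR of $r$ new bits $y_1,\dots,y_r$ and of $m''$ copies of $\Phi$. Then $f$ is balanced. Under $1_{f=b}$ the new bits have weight $1+(-1)^b\theta^{m''}(-1)^{y_1+\cdots+y_r}$, which is a combination of shifts of $\pi$. Each later block, given the earlier ones, has a weight that is a combination of $\Phi$ and $1-\Phi$. By Lemma 6, $\{1_{f=0},1_{f=1}\}$ is hidden.

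The function $f$ uses $t=rmm'm''$ copies of $z$. This number depends only on $\delta$, $r$ and $\rho$, so it is a legitimate choice in Lemma 10. Hence $f$ agrees, except with probability $O(\tau)$, with a tree that has $O(\sqrt n)\le n$ leaves and total influence at most $k=2t+r+1$.

Apart from the iteration inside Lemma 9, which preserves the exponent, our applications of Lemmas 6 and 7 are nested to an absolutely bounded depth. So $\{1_{f=0},1_{f=1}\}$ has cost $R=O(n^{a_0})$ for an absolute integer $a_0$. Fix $B=2(4c+a_0+1)$.

The arrays for this family have between $n$ and $n^2$ bits, which we use as the learner's variables. Let $T_0=O(n^{2c})$ bound the learner's time and inverse advantage. To produce an example, choose a uniform bit $b$, query $1_{f=b}$, and label the answer with $b$. Since $f$ is balanced, the real oracle gives a uniform array labeled by the value of $f$ at the secret positions. The null oracle gives a uniform array with an independent label.

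Our test runs the learner for $T_0$ steps. It accepts if the learner outputs a circuit that agrees with at least a $\frac12+\frac1{2T_0}$ fraction of $10T_0^2$ fresh examples. It makes $q=O(n^{4c})$ queries. By Hoeffding's inequality, it accepts the null oracle with probability at most $0.01$, and the real oracle with probability at least $0.49-O(q\tau)$.

Since $qR\tau=O(1/n)$, Definition 5 gives at most $R$ tests for $\{\pi\}$ whose advantages sum to at least $1/3$. We can simulate both oracles for $\{\pi\}$. So we can estimate the two acceptance probabilities of each test to within $1/(100R)$, and select a test with advantage at least $1/(4R)$.

Given an instance of the detection problem, run the selected test $O(R^2)$ times. In each run apply a fresh random permutation to each row, the same for all arrays in that run, so that the secret positions are uniform. The acceptance frequency decides the instance. The total time is $O(n^C)$, where $C$ depends only on $c$ and $a_0$. Values of $n$ below the computable threshold are handled by exhaustive search. □

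## 4 Application to learning

Say that *detection is tractable* if one algorithm solves $(r,\rho)$-detection for all $r$ and $\rho$ in time $F(r,\rho)n^C$. For a distribution $P$ on $\{0,1\}^n$ write $\hat P(S)=\mathbb E_{x\sim P}\chi_S(x)$. The next lemma follows from the random projection technique of [FGKP09]. We include the proof to keep track of the exponent.

**Lemma 12** *Suppose that detection is tractable. Given samples of a $\Lambda$-smooth distribution $P$, one can find a list of nonempty sets of size at most $k$ that contains every such set with $|\hat P(S)|\ge\gamma$, and none with $|\hat P(S)|<\gamma/2$. The time is $F(k,\gamma)(n\Lambda)^C\log(1/\xi)$ for failure probability $\xi\le1/2$.*

**Proof** Singletons are checked directly. Fix $S$ with $|S|=r\ge2$ and $|\hat P(S)|\ge\gamma$, and put $\rho=\gamma/2$.

First suppose that the samples have weight exactly $1+\rho\chi_S$. Assign the variables to $r$ rows at random, and pad the rows with uniform bits. With probability at least $r^{-r}$, each row contains one element of $S$. In that case, replacing $x_i$ by a fresh bit makes the arrays uniform exactly when $i\in S$. So amplified detection finds $S$ with probability at least $2\zeta$, where $\zeta=r^{-r}/4$. Let $M$ bound the number of samples used.

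For general $P$, choose $h$ uniform vectors in $\mathbb F_2^n$, and add a fresh random element of their span to each sample. This preserves $\hat P(T)$ if $T$ is orthogonal to all $h$ vectors, and makes it zero otherwise. The set $S$ survives with probability $2^{-h}$. Given that it does, each other nonempty set survives with probability $2^{-h}$.

By Parseval's identity, $\sum_T\hat P(T)^2\le\Lambda$. So with probability at least $2^{-h-1}$, the new density is within $(2\Lambda2^{-h})^{1/2}$ of $1+\hat P(S)\chi_S$ in $L_1$ norm. Take the least $h$ that makes this distance at most $\zeta/M$.

Guess a number $\sigma\ge\rho$ within $\zeta/M$ of $|\hat P(S)|$ from a grid. Keep each sample with probability $\rho/\sigma$, and otherwise replace it by a uniform point. Then shift all samples by one random vector, which makes the coefficient of $S$ positive with probability $1/2$. If all these choices succeed, each sample is within statistical distance $\zeta/M$ of $1+\rho\chi_S$, and the procedure above finds $S$ with probability at least $\zeta$.

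Thus a trial finds $S$ with probability at least $1/(F(k,\gamma)(n\Lambda)^C)$. There are at most $\Lambda/\gamma^2$ sets to find. Repeat the trial for each $r\le k$, and check every candidate on fresh samples. □

**Proof of Theorem 3** We show that each of (a) and (b) makes detection tractable, that tractable detection gives (b) and (c), and that (c) gives (a).

Statement (a) makes detection tractable by Theorem 2. Given (b), try each position of the last row as a label. Run the parity learner on the other rows with $k=r-1$ and $\eta=(1-\rho)/2$, and check its answer on fresh arrays. This also solves detection.

Now assume that detection is tractable. A labeled example $(x,b)$ with uniform $x$ is a sample of a 2-smooth distribution on $n+1$ bits. For a noisy parity, its only nonzero coefficient at a nonempty set has magnitude $1-2\eta$ and identifies the parity. So Lemma 12 gives (b).

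For (c) we use Friedgut's theorem [Fri98]: a boolean function of total influence at most $k$ agrees, except on an $\epsilon/2$ fraction of the inputs, with a function of $K=2^{O(k/\epsilon)}$ variables. Let $c_S=\mathbb E(-1)^b\chi_S(x)$. Apply Lemma 12 with size bound $K+1$ and $\gamma=\epsilon2^{-K-1}$, and let $V$ be the set of input variables that occur in the list. Since $\sum_Sc_S^2\le1$, we have $|V|\le4K/\gamma^2$.

Let $g$ be a $\pm1$-valued $K$-junta whose error is within $\epsilon/2$ of the best in the class. Averaging $g$ over the variables outside $V$ removes at most $2^K$ Fourier coefficients, all at sets with $|c_S|<\gamma$. It therefore loses at most $\epsilon/2$ in correlation with the label. So some boolean function of the variables in $V$ has error within $3\epsilon/4$ of the best. Taking the empirical majority label for each assignment to $V$ loses at most another $\epsilon/4$, with a sample size that depends only on $k$ and $\epsilon$. This proves (c).

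Finally, (c) with $\epsilon=1/4$ gives (a). □

**Proof of Theorem 4** A tree with $n$ leaves is a DNF with at most $n$ terms. So (a) holds, and with it (b), (c) and the conclusion of Lemma 12.

Let $f$ be a DNF of width $k$, and let examples come from a $\Lambda$-smooth distribution. For a term $T$ put $m(T)=\Pr[T(x)=1,\ f(x)=0]$. Fix a small $\epsilon'>0$, to be chosen below. Starting from the empty term, we process a term $T$ as follows.

1. Estimate $m(T)$, and *keep* $T$ if the estimate is small. We do this so that every term with $m(T)\le\epsilon'$ is kept, and every kept term has $m(T)\le2\epsilon'$.

2. Suppose $T$ is not kept and has fewer than $k$ literals. Let $P_T$ be the distribution of the variables outside $T$, conditioned on $T(x)=1$ and $f(x)=0$. It is $(\Lambda/\epsilon')$-smooth, and a sample costs at most $1/\epsilon'$ examples on average. Apply Lemma 12 to $P_T$ with $\gamma=2^{-k}$, and let $V_T$ be the union of the listed sets. Process every extension of $T$ by one literal on a variable in $V_T$.

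The output is the OR of the kept terms.

We claim that it accepts every positive point. Let $T^*$ be a satisfiable term of $f$, and let $T$ be a processed subterm of $T^*$ that is not kept. Then $T\ne T^*$, because $m(T^*)=0$. Let $U$ be the set of remaining variables of $T^*$. Under $P_T$, the assignment to $U$ that satisfies $T^*$ has probability zero. Thus $\sum_{S\subseteq U}\pm\hat P_T(S)=0$, and some nonempty $S\subseteq U$ has $|\hat P_T(S)|\ge2^{-k}$. So a longer subterm of $T^*$ is processed. By induction some subterm of $T^*$ is kept, which proves the claim.

To bound $|V_T|$ we use subadditivity of entropy, as in the main lemma of [BLS] and the proof of Chang's lemma in [IMR14]. Choose a basis over $\mathbb F_2$ from among the listed sets, and let $j$ be its size. The basis sets cover $V_T$. Extend their parities to an invertible linear change of variables. Each of these $j$ parities has bias at least $\gamma/2$, and so has an entropy deficit of at least $\gamma^2/8$ nats. The total deficit of $P_T$ is at most $\ln(\Lambda/\epsilon')$. Hence
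$$|V_T|\le kj\le8k4^k\ln(\Lambda/\epsilon').$$

The number of processed terms is therefore at most
$$\big(1+16k4^k\ln(\Lambda/\epsilon')\big)^k\le G(k)\sqrt{\Lambda/\epsilon'}$$
for a computable function $G\ge1$. Set $\epsilon'=\epsilon^2/(4G(k)^2\Lambda)$. The error of the output is at most $2\epsilon'G(k)\sqrt{\Lambda/\epsilon'}=\epsilon$. We choose the failure probabilities of the individual steps small enough for a union bound. The total time is then $F(k)(n\Lambda/\epsilon)^C$. □
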